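# Limits of Learning Treatment Effects in Panels with a Known Assignment Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an $n\times n$ panel $O=M^*+E+\tau^*Z$, where $M^*$ has rank at most $r$, $E$ has independent $N(0,\sigma^2)$ entries, and an algorithm chooses the binary matrix $Z$ from past outcomes. For dense $Z$ fixed in advance, Farias, Li and Peng estimate $\tau^*$ with error about $\sigma/n$. We ask whether this rate survives adaptivity when the analyst knows the algorithm completely. It does not. We construct a single deterministic algorithm under which every estimator has error of order at least $\sigma\sqrt{r/n}$, although their identification conditions hold with constant margins in every realization. More generally, for known algorithms that deviate at random with a small probability $\rho$, and for $3\le r\le n^{1/3}$, the minimax error is of order
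$$\frac{\sigma}{\sqrt{n/r+\rho n^2}},$$
with no logarithmic gap. The construction uses a random code just above channel capacity, whose posterior mean is close enough to binary for a binary treatment to imitate it.

## 1 Introduction

When software assigns a treatment, the analyst often has the software. She can replay every decision, compute what would have been decided on other data, and simulate any estimator under any parameter value. It is natural to expect that this is enough to remove the bias caused by feedback from outcomes to treatments.

For example, suppose a retail chain uses one program to schedule promotions across its stores, and later hands that program to the team evaluating them. Every input to every decision is in the data. Can the team do as well as if the schedule had been fixed in advance? We show that in the worst case it cannot, and we determine how much randomization closes the gap.

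### 1.1 An (Informal) Problem Statement

We work in the model of Farias, Li and Peng (2021), henceforth FLP, with a homogeneous effect and Gaussian noise. For bounded rank, strong factors and dense $Z$, their Theorem 1 bounds the error of a de-biased convex estimator by
$$\tilde O\left(\frac{\sigma}{n}+\frac{|\langle P_{T^{*\perp}}(E),Z\rangle|}{n^2}\right),\tag{1}$$
where $T^*$ is the tangent space of $M^*$. The second term is negligible when $Z$ is independent of $E$. For adaptive $Z$, the available bound on it is of order $\sigma/\sqrt n$.

FLP match this term with a lower bound, but its proof uses a deterministic disturbance chosen by an adversary. That leaves open what can be achieved with random noise. We take the setting most favorable to the analyst:

- The noise distribution is known exactly.
- The assignment algorithm is known, sees only the observed past, and is the same for every $M^*$ and $\tau^*$.

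### 1.2 Our Contributions

- *Lower bound.* The second term of (1) cannot be removed by any estimator (Theorem 1). The loss is a factor $\sqrt n$ already at rank three. For bounded rank and deterministic algorithms, the FLP estimator is therefore minimax up to logarithms, even though it ignores the algorithm.
- *The value of randomization.* With exploration probability $\rho$, the effective sample size is $n/r+\rho n^2$ (Theorems 1 and 2). At bounded rank, all $n^2$ deterministic decisions together are worth about $n$ coin flips.
- *Where the difficulty lies.* Known unit-by-unit rules with few possible treatment paths admit tests at the scale $\sigma/n$ (Proposition 1). Knowledge of the algorithm is thus a real resource, which the lower bound has to defeat.

### 1.3 Related Literature

The closest results concern linear regression with $d$ coefficients. Khamaru et al. (2021, Theorem 2) show that a known adaptive design can inflate the error in one coefficient by a factor of at least order $\sqrt d$. Lattimore (2023) proves a related result in continuous time. In the construction of Khamaru et al., one *real-valued* covariate is tuned to a running posterior mean. We borrow this idea of imitating a posterior mean. It does not apply directly to a treatment indicator, because rounding the covariate to $\{0,1\}$ creates errors as large as the covariate itself. Theorem 1 obtains the full factor $\sqrt d$, with $d\asymp rn$, from one *binary* covariate. By contrast, Lin et al. (2023) show that one adaptive covariate costs only logarithms when the others are i.i.d.

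In panels, feedback bias goes back to Nickell (1981), and Moon and Weidner (2017) correct it in factor models under weak-dependence conditions. Chamberlain (2022) and Bonhomme, Dano and Graham (2025) study identification when the feedback rule is unknown and may depend on latent heterogeneity; Bonhomme (2025) gives a survey. In that setting a lower bound may use a different rule under each hypothesis, which we do not allow. Weighting by known assignment probabilities, which gives half of our upper bound, is standard (e.g. Bojinov, Rambachan and Shephard 2021).

Three ideas come from information theory: the $\sqrt m$ window around capacity at block length $m$ (Polyanskiy, Poor and Verdú 2010), the square-root law of covert communication (Bash, Goeckel and Towsley 2013), and the all-or-nothing behavior of posterior means (Niles-Weed and Zadik 2020). We prove the versions that we need.

## 2 Model and Algorithm

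We observe $Z\in\{0,1\}^{n\times n}$ and $O=M^*+E+\tau^*Z$. Rows are units, columns are periods, and the $E_{it}$ are independent $N(0,\sigma^2)$. Let $M^*=U^*\Sigma^*V^{*\top}$ be the compact SVD, and put
$$P_{T^{*\perp}}(X)=(I-U^*U^{*\top})X(I-V^*V^{*\top}).$$
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the operator, Frobenius and entrywise maximum norms, and $|\cdot|$ for the Euclidean norm. The standard normal density in any dimension is $\phi$. The letter $C$ denotes absolute constants.

**Definition 1 (Assignment Algorithm).** An assignment algorithm maps the first $t-1$ columns of $O$ and $Z$ to probabilities $p_{1t},\dots,p_{nt}$, and draws each $Z_{it}\sim\mathrm{Bernoulli}(p_{it})$ using fresh independent randomness. It is *deterministic* if always $p_{it}\in\{0,1\}$, and *$\rho$-exploring* if always $\rho\le p_{it}\le1-\rho$.

This is a special case of FLP's Adaptive Treatment Model. Estimators may depend on the algorithm and on all constants of the model.

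### 2.1 A Hard Assignment Algorithm

We first describe the algorithm in an experiment made of *cells*, which will later be rectangles of the panel. The reading of a cell is its mean, plus the effect if it is treated, plus independent $N(0,1)$ noise.

Fix $\gamma\in\{\frac12,\frac14,\frac18,\dots\}$ and powers of two $N\ge4R$, and set
$$Q=\gamma^{-4},\qquad h=\gamma^3,\qquad m=NR.$$
The effect is $0$ under hypothesis $H_0$ and $h$ under $H_1$. The reader may take $R=1$, which will give rank three.

The experiment has five consecutive stages. Stages 1, 4 and 5 each have $m$ cells, indexed by $[N]\times[R]$. Stages 2 and 3 are *registers*. A register has $N$ consecutive slots, and each slot has $R$ lanes of $Q$ cells. For a register array $Y$, let $y_k\in\mathbb R^R$ be the vector of lane sums in slot $k$, divided by $\sqrt Q$.

A *code* assigns to each message $j\in[K]$ a word $a_j\in\{0,1\}^m$ and symbols $b_{j1},\dots,b_{jN}\in\{0,e_1,\dots,e_R\}\subset\mathbb R^R$. Let $B_j$ be the register array equal to $(b_{jk})_l$ on all cells of lane $l$ in slot $k$.

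A *mask* is a register array whose blocks, one for each slot and lane, are independent $N(0,Q^2(I-\mathbf 1\mathbf 1^\top/Q))$. It leaves the lane sums unchanged but hides the effect of which cells in a lane were treated.

Let $J$ be uniform on $[K]$, and let $\Gamma,\Gamma'$ be masks, all independent. The experiment is as follows.

| Stage | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Means under $H_0$ | $ha_J$ | $hB_J+\Gamma$ | $\Gamma'$ | $ha_J$ | $0$ |
| Means under $H_1$ | $ha_J$ | $\Gamma$ | $-hB_J+\Gamma'$ | $0$ | $-ha_J$ |
| Treatment | $0$ | $z(x,Y)$ | $z(x,Y')$ | $a_{D(x,Y)}$ | $a_{D(x,Y')}$ |

Here $x$ and $Y$ are the readings of stages 1 and 2, and $D$ is a decoder chosen in Section 4.1. It remains to define $z$ and $Y'$.

Call the law of $(J,x,Y)$ under $H_0$ the *genuine* law $\mathsf G$. Under it, $y_k=\gamma b_{Jk}+N(0,I)$. Let $\pi_{jk}$ be the $\mathsf G$-posterior probability that $J=j$, given $x$ and the slots of $Y$ before $k$. Put
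$$s_k=\sum_j\pi_{jk}b_{jk},\qquad d_k=\text{a nearest point to }s_k\text{ in }Q^{-1}\mathbb Z^R.$$
The pattern $z(x,Y)$ treats the first $Q(d_k)_l$ cells of lane $l$ in slot $k$. Each slot of $z$ depends only on earlier slots, so we can define $Y'$ recursively by
$$\text{stage 3 reading}=h\,z(x,Y')-Y'.$$
The last row of the table is thus a deterministic function of the observed past, and it is the same function under both hypotheses.

To see the idea, suppose that $x$ does not determine $J$, but $x$ and a register together do. Under $H_0$, the first register reveals the true message, and the algorithm forges a second message in $Y'$. Under $H_1$, the roles are reversed. Stages 4 and 5 then look the same in both cases. So the analyst can learn the effect only by deciding which register is forged.

To make this precise, let the *forged* law $\mathsf F$ of $(x,Y)$ have the genuine marginal for $x$, with $Y=h\,z(x,Y)+\Gamma+\text{noise}$. Let $\mathsf S$ be the following law of the data:

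- $x$ has its genuine marginal;
- given $x$, the arrays $Y$ and $Y'$ are independent and genuine;
- stage 4 reads $ha_{D(x,Y)}$ plus noise, and stage 5 reads pure noise.

**Lemma 1 (Error Decomposition).** *Let $\delta_1$ be the total variation distance between the laws of $(x,Y)$ under $\mathsf G$ and $\mathsf F$, and let $\delta_2=\mathsf G(D(x,Y)\ne J)$. Under each of $H_0$ and $H_1$, the law of the data is within $\delta_1+\delta_2$ of $\mathsf S$ in total variation.*

*Proof.* Under $H_0$, the pair $(x,Y)$ is genuine and $Y'=h\,z(x,Y')-\Gamma'-\text{noise}$. Masks and noise are symmetric, so $(x,Y')$ is forged. Also, $Y'$ is independent of $Y$ given $x$. Replacing the stage 4 mean by $ha_{D(x,Y)}$ costs at most $\delta_2$. Making $Y'$ genuine then costs $\delta_1$ and gives $\mathsf S$.

Under $H_1$, the pair $(x,Y)$ is forged and $Y'=hB_J-\Gamma'-\text{noise}$, so $(J,x,Y')$ is genuine. Again $Y$ and $Y'$ are independent given $x$. Stage 4 reads $ha_{D(x,Y)}$ plus noise, and stage 5 reads $h(a_{D(x,Y')}-a_J)$ plus noise. Replacing the latter by pure noise costs at most $\delta_2$, and making $Y$ genuine costs $\delta_1$. ∎

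## 3 Theoretical Guarantees

### 3.1 Assumptions

Fix a constant $\eta\in(0,1)$.

**Assumption 1 (Identification).** We have $\|Z\|_F^2\ge\eta n^2$, and

(a) $\|ZV^*\|_F^2+\|Z^\top U^*\|_F^2\le(1-\eta)\|Z\|_F^2$;

(b) $|\langle Z,U^*V^{*\top}\rangle|\,\|P_{T^{*\perp}}(Z)\|\le(1-\eta)\|P_{T^{*\perp}}(Z)\|_F^2$.

Parts (a) and (b) are FLP's conditions, with their margin of order $1/\log n$ strengthened to a constant.

**Assumption 2 (Strong Factors).** The matrix $M^*$ has rank $r'\le r$, satisfies $\|M^*\|_\infty\le2\sigma$, and has all its nonzero singular values between $\eta\sigma n/\sqrt{r'}$ and $\sigma n/\sqrt{r'}$.

In particular, the condition number is at most $1/\eta$ and the incoherence parameter is at most $4/\eta^2$.

### 3.2 A Minimax Lower Bound

Write $n_{\rm eff}=n/r+\rho n^2$.

**Theorem 1 (Lower Bound).** *For every $\varepsilon\in(0,1)$ there are $c,\eta>0$ with the following property. Let $n\ge1/c$, $3\le r\le n^{1/3}$ and $0\le\rho\le c$. Then there exist a $\rho$-exploring algorithm, deterministic if $\rho=0$, a number $\tau_1\ge c\sigma/\sqrt{n_{\rm eff}}$, and priors $\Pi_0,\Pi_1$ on $M^*$ such that:*

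1. *Every $M^*$ in the support of either prior satisfies Assumption 2. For each such $M^*$ and every $\tau^*$, Assumption 1 holds with probability at least $1-e^{-n}$. If $\rho=0$, it holds in every realization.*
2. *The laws of $(O,Z)$ under $(M^*\sim\Pi_0,\ \tau^*=0)$ and $(M^*\sim\Pi_1,\ \tau^*=\tau_1)$ are within $\varepsilon$ in total variation.*

*Consequently, every estimator has $|\hat\tau-\tau^*|\ge\tau_1/2$ with probability at least $(1-\varepsilon)/2$ on one of these instances.*

To interpret the theorem, take $r=3$ and $\rho=0$. Had the realized $Z$ been fixed in advance, (1) would give error $\tilde O(\sigma/n)$. Because the algorithm produced it, no estimator beats $\sigma/\sqrt n$. This covers analytic, jackknife and simulation-based bias corrections alike.

Both priors are supported on one known linear space of dimension $O(rn)$. The bound therefore also holds for linear regression on $Z$ with fixed, known controls.

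### 3.3 A Matching Upper Bound

**Theorem 2 (Optimal Error Rate).** *Let $1\le r\le n$ and $0\le\rho\le\frac12$. For every $\rho$-exploring algorithm there is an estimator such that, for all $\tau^*$, all $M^*$ of rank at most $r$ with $\|M^*\|_\infty\le2\sigma$, and all $\alpha\in(0,1)$,*
$$\mathbb P\left(\text{Assumption 1 holds and }|\hat\tau-\tau^*|>\frac{C\sigma}{\eta^3\sqrt{\alpha\,n_{\rm eff}}}\right)\le\alpha+\frac{4r}{n}.$$

So Theorem 1 is sharp in $n$, $r$ and $\rho$. The proof of Theorem 2 uses neither Assumption 1(b) nor a lower bound on the singular values of $M^*$. Its estimator for small $\rho$ is not claimed to be computationally efficient.

### 3.4 When Knowing the Algorithm Helps

The algorithm of Section 2.1 couples all the units. Simple unit-by-unit rules cannot replace it.

**Proposition 1.** *Fix $\tau_0\ne\tau_1$. Suppose that every row of $M^*$ lies in a known subset $\mathcal M$ of a subspace $\mathcal V\subset\mathbb R^n$. Suppose that each unit's treatment is a known deterministic function of its own past, with at most $k$ possible paths. Finally, suppose that under $\tau_0$ and every row mean in $\mathcal M$, the path is at distance at least $\sqrt{\eta n}$ from $\mathcal V$ with probability at least $\eta$. Then some test of $\tau_0$ against $\tau_1$ has, uniformly in $M^*$, both error probabilities at most*
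$$\exp\left(-\frac{\eta n}{C}\min\left\{1,\frac{\eta^3n(\tau_1-\tau_0)^2}{k^2\sigma^2}\right\}\right).$$

For bounded $k$, effects of order $\sigma/n$ are thus detectable. The proof is in Appendix B.

## 4 Proof of Theorem 1

The steps are numbered to match the subsections.

1. We choose a code that can be decoded with a register but not without one.
2. We show that the posterior means $s_k$ are almost binary.
3. We deduce that forgery is undetectable.
4. We embed the experiment in a low-rank panel.
5. We verify the assumptions.
6. We add exploration and collect the errors.

### 4.1 Properties of a Random Code

Let $\beta=m^{-1/2}$, so that $R\beta\le\frac12$ and $NR\beta^2=1$. Draw all the $a_j$ and $b_{jk}$ independently. Each $a_j$ is uniform on $\{0,1\}^m$. Each $b_{jk}$ equals $e_l$ with probability $\beta$ for every $l$, and equals $0$ otherwise. Until a code is fixed in Section 4.3, probabilities and expectations include this randomness.

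Put $\bar\phi(x)=2^{-m}\sum_{a\in\{0,1\}^m}\phi(x-ha)$ and
$$\iota_j=\log\frac{\phi(x-ha_j)}{\bar\phi(x)},\qquad \ell_j=\iota_j+\sum_k\Big(\gamma\langle b_{jk},y_k\rangle-\frac{\gamma^2}2|b_{jk}|^2\Big).$$
The decoder $D$ returns a maximizer of $\ell_j$.

Whatever $K$ is, $\iota_J$ is a sum of $m$ independent copies of $\log\frac{2}{1+e^{-g}}$ with $g\sim N(h^2/2,h^2)$. This function of $g$ is 1-Lipschitz, so $\mathrm{Var}(\iota_J)\le mh^2$. Its mean is the Kullback–Leibler divergence of $N(0,1)$ from the equal mixture of $N(0,1)$ and $N(h,1)$. By convexity, $\mathcal I:=\mathbb E\iota_J$ lies in $[0,mh^2/4]$. Set
$$\lambda=\gamma^2\sqrt m/8,\qquad K=\lfloor e^{\mathcal I+2\lambda}\rfloor.$$

**Lemma 2.** *If $m$ is large enough in terms of $\gamma$, each of the following events has probability at most $C\gamma^2$:*

*(i) under $\mathsf G$, $D(x,Y)\ne J$;*

*(ii) under $\mathsf S$, $D(x,Y)=D(x,Y')$;*

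*(iii) under $\mathsf S$, more than $m^{2/3}$ register cells are treated;*

*(iv) $|a_j-a_{j'}|^2<m/4$ for some $j\ne j'$.*

*Proof.* (i) The number $\nu$ of nonzero symbols $b_{Jk}$ is binomial with mean $\sqrt m$. Given $\nu$, the difference $\ell_J-\iota_J$ is $N(\gamma^2\nu/2,\gamma^2\nu)$, and this difference is independent of $\iota_J$. So $\ell_J$ has mean $\mathcal I+4\lambda$ and variance at most $m\gamma^6+2\gamma^2\sqrt m$. By Chebyshev's inequality,
$$\mathbb P(\ell_J\le\mathcal I+3\lambda)\le64\gamma^2+\frac{128}{\gamma^2\sqrt m}.$$
Conditionally on $J\ne j$, we have $\mathbb Ee^{\iota_j}=1$, and hence
$$\mathbb Ee^{\ell_j}=\prod_k\mathbb Ee^{\gamma^2\langle b_{jk},b_{Jk}\rangle}=\big(1+R\beta^2(e^{\gamma^2}-1)\big)^N\le2.$$
Thus some false message has $\ell_j>\mathcal I+3\lambda$ with probability at most $2Ke^{-\mathcal I-3\lambda}\le2e^{-\lambda}$.

(ii) Realize $\mathsf S$ so that $(J,x,Y)$ is genuine and $J'=D(x,Y')$ is independent of $J$ given $x$ and the code. For each code,
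$$\mathbb P(J'=J,\ \iota_J\le\mathcal I+\lambda)\le\frac1K\sum_j\int\mathbb P(J'=j\mid x)\,e^{\mathcal I+\lambda}\bar\phi(x)\,dx\le2e^{-\lambda}.$$
Chebyshev's inequality gives $\mathbb P(\iota_J>\mathcal I+\lambda)\le64\gamma^2$. Combine these bounds with (i).

(iii) Rounding gives $(d_k)_l\le2(s_k)_l$, and $\mathbb E(s_k)_l=\beta$. The expected number of treated register cells is therefore at most $4Q\sqrt m$. Apply Markov's inequality.

(iv) By Hoeffding's inequality, the probability is at most
$$K^2e^{-m/8}\le\exp(m/128+\sqrt m/8-m/8).\qquad∎$$

### 4.2 The Main Lemma

A register carries about $\sqrt m$ nonzero symbols. The next lemma says that the *total* squared error from rounding their posterior means stays bounded as $m$ grows. The reason is that the posterior spends little time between being diffuse and being concentrated on one message.

**Lemma 3 (The Main Lemma).** *Under $\mathsf G$, for every integer $L\ge1$,*
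$$\sum_{k=1}^N\mathbb E\,\mathrm{dist}(s_k,L^{-1}\mathbb Z^R)^2\le1+\frac{153}{\gamma^2\sqrt L}.$$

The proof is in Appendix A.

### 4.3 Applying the Main Lemma

**Lemma 4.** $\mathbb E\delta_1\le C\gamma$.

*Proof.* We apply the chain rule to $\mathrm{KL}(\mathsf G\|\mathsf F)$. Condition on the code, on $x$ and on the slots before $k$, and write $s=s_k$, $d=d_k$. Under both laws, $y_k$ is independent of the within-lane deviations in slot $k$, so we treat the two parts separately.

*Lane sums.* The genuine law of $y_k$ is $f=\sum_j\pi_{jk}N(\gamma b_{jk},I)$, which has mean $\gamma s$. The forged law is $N(\gamma d,I)$. Hence
$$\mathrm{KL}\big(f\,\|\,N(\gamma d,I)\big)=\tfrac12\gamma^2|s-d|^2+\mathrm{KL}\big(f\,\|\,N(\gamma s,I)\big).$$
Let $X,X'$ be independent draws of $b_{Jk}-s$ from the posterior. The last divergence is at most the corresponding $\chi^2$ divergence, which equals $\mathbb Ee^{\gamma^2\langle X,X'\rangle}-1$. We have $\mathbb EX=0$ and $|\langle X,X'\rangle|\le2$, and $e^t\le1+t+t^2$ for $|t|\le1$. So this divergence is at most
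$$\gamma^4\|\mathrm{diag}(s)-ss^\top\|_F^2\le2\gamma^4\sum_ls_l^2(1-s_l)^2\le2\gamma^4\,\mathrm{dist}(s,\mathbb Z^R)^2,$$
where we used $\sum_ls_l\le1$.

*Within-lane deviations.* Under both laws these are Gaussian with variance $1+Q^2$ in each direction. In lane $l$, the two means differ by a vector of squared length $h^2Qd_l(1-d_l)=\gamma^2d_l(1-d_l)$. The number $\min(d_l,1-d_l)$ is either $0$ or at least $1/Q$, and it is at most $2\min(s_l,1-s_l)$. So $d_l(1-d_l)\le4Q\min(s_l,1-s_l)^2$. The divergence is therefore at most $2\gamma^6\,\mathrm{dist}(s,\mathbb Z^R)^2$.

Sum over $k$, and use Lemma 3 with $L=Q=\gamma^{-4}$ and with $L=1$:
$$\mathbb E\,\mathrm{KL}(\mathsf G\|\mathsf F)\le77\gamma^2+4\gamma^4(1+153\gamma^{-2})\le C\gamma^2.$$
Pinsker's and Jensen's inequalities finish the proof. ∎

For a given code, add up $\delta_1$, the probabilities of events (i)–(iii) of Lemma 2, and the indicator of event (iv). This sum has expectation at most $C\gamma$, which is less than $1$ for small $\gamma$. **Fix a code** for which the sum is at most $C\gamma$. Event (iv) does not occur for this code.

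We add two safeguards to the algorithm.

- It stops treating register cells if the next slot would bring their number above $m^{2/3}$.
- If the two decoded messages coincide, it uses the smallest other message in stage 5.

Run the original and safeguarded algorithms on the same means and noise. They agree unless event (ii) or (iii) occurs in the original run. By Lemma 1, this has probability at most $C\gamma$ under either hypothesis. Applying Lemma 1 again, the safeguarded experiment satisfies
$$\mathrm{TV}(H_0,H_1)\le C\gamma.\tag{2}$$

### 4.4 Embedding the Experiment in a Panel

From now on $\gamma$ is fixed, $C_\gamma$ denotes constants depending only on $\gamma$, and $o(1)$ denotes quantities that tend to zero uniformly as $c\to0$.

**Parameters.** Let $n_0$ be the largest power of two not exceeding $n/5$, and let $N_0=n_0/(2Q)$. Let $m$ be the largest power of two not exceeding $\min\{N_0\lfloor r/3\rfloor,1/\rho\}$. Set $N=\min(m,N_0)$ and $R=m/N$. Then $3R\le r$, $m\le rn$ and $m\rho\le1$. For small $c$, we also have $N\ge4R$, and $m$ is large enough for Lemma 2. Put
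$$u=\frac{n_0}{NQ},\qquad v=\frac{n_0}R,\qquad w=uv=\frac{n_0^2}{mQ}.$$
Note that $u$ is an even integer.

**Cells.** Each stage occupies $n_0$ consecutive periods. Designate $Nu$ *main units* and, separately, $n_0$ *register units*.

- In stages 1, 4 and 5, split the main units into the same $N$ groups of size $u$, and split the periods into $R$ groups of size $v$.
- In stages 2 and 3, split the register units into the same $R$ lanes of size $v$, and split the periods into $NQ$ consecutive groups of size $u$. Each run of $Q$ groups is a slot.

The resulting rectangles are the cells, and each has $w$ entries. The reading of a cell is the sum of $O$ over it, divided by $\sigma\sqrt w$. Treating a cell means treating all its entries, and entries outside the cells are not treated. The cell effect $h$ then corresponds to
$$\tau_1=\frac{\sigma h}{\sqrt w}=\frac{\sigma\gamma\sqrt m}{n_0}\ \ge\ \frac{\sigma}{C_\gamma\sqrt{n_{\rm eff}}}.\tag{3}$$

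**A baseline matrix.** Let $A$ be an $R\times R$ Hadamard matrix. We define $M_0$ on two blocks and set it to zero elsewhere.

On the main units in stages 1, 4 and 5, use the $2R$ rows of
$$\sigma\begin{pmatrix}1&1&0\\1&0&-1\end{pmatrix}\otimes A\otimes\mathbf 1_v^\top.$$
Assign each of these rows to $N/(2R)$ unit groups. Half of the units in a group receive the assigned row, and the other half receive its negative.

On the register units in stages 2 and 3, use the $R$ columns of $\sigma A\otimes\mathbf 1_v$. Assign each to $2NQ/R$ period groups, again with the sign reversed on half of each group.

The two blocks share no rows or columns. So $M_0$ has rank $3R$, and its squared nonzero singular values are
$$\frac{\sigma^2n_0^2}{2QR},\qquad\frac{3\sigma^2n_0^2}{2QR},\qquad\frac{2\sigma^2n_0^2}{R}.\tag{4}$$
Also, $\|M_0\|_\infty=\sigma$, and $M_0$ sums to zero on every cell.

**The priors.** Let $\Pi_0$ and $\Pi_1$ be the laws of $M^*=M_0+\Delta$. Here $\Delta$ vanishes outside the cells, and on each cell it equals $\sigma/\sqrt w$ times that cell's mean under $H_0$ or $H_1$, respectively.

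We condition on all mask entries being at most $3Q\sqrt{\log n}$ in absolute value. By a union bound, this changes each law by at most $2n^{-5/2}\le\gamma$ in total variation.

### 4.5 Verifying the Assumptions

**Assumption 2.** On stages 1, 4 and 5, the cell means have the pattern $(a,a,0)$ under $H_0$ and $(a,0,-a)$ under $H_1$. So the main rows of $\Delta$ lie in the row space of the main block of $M_0$. The register columns of $\Delta$ are constant on lanes, so they lie in the column space of the register block. Hence $M^*$ has rank at most $3R$. It also lies in the tangent space of $M_0$, which is the linear space mentioned after Theorem 1.

The bound on the masks gives $\|\Delta\|_\infty\le C_\gamma\sigma\sqrt{r\log n/n}$. Since $r\le n^{1/3}$,
$$\frac{\|\Delta\|_F}{\sigma_{\min}(M_0)}\le C_\gamma\,r\sqrt{\frac{\log n}n}=o(1),\tag{5}$$
where $\sigma_{\min}$ is the least nonzero singular value. By (4), (5) and Weyl's inequality, $M^*$ has rank exactly $3R$ and satisfies Assumption 2 with $\eta=1/(800Q)$.

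**Assumption 1 at the baseline.** Let $Z_0$ be the treatment matrix of stages 4 and 5. By the second safeguard, it uses words $a,a'$ of distinct messages, so $|a-a'|^2\ge m/4$. Thus
$$wm/4\le\|Z_0\|_F^2\le2wm,\qquad wm=n_0^2/Q.$$
Let $U_0,V_0$ be the singular vectors of $M_0$. The columns of $Z_0$ are constant on unit groups, while those of $M_0$ sum to zero on them. So $U_0^\top Z_0=0$, and in particular $\langle Z_0,U_0V_0^\top\rangle=0$.

The vector $(1,-1,1)$ spans the orthogonal complement of $(1,1,0)$ and $(1,0,-1)$, and $Z_0$ has the pattern $(0,a,a')$. Therefore
$$\|Z_0(I-V_0V_0^\top)\|_F^2=\frac w3|a-a'|^2\ge\frac1{24}\|Z_0\|_F^2.$$
So $(M_0,Z_0)$ satisfies (a) with margin $1/24$, and the left side of (b) is zero.

**Perturbation.** Let $\Omega=U^*V^{*\top}$ and $\Omega_0=U_0V_0^\top$. Write the SVD of $M_0$ as $\sum_i\sigma_i\mathbf u_i\mathbf v_i^\top$. Then
$$\langle M_0,\Omega_0-\Omega\rangle=\sum_i\sigma_i(1-\mathbf u_i^\top\Omega\mathbf v_i)\ge\tfrac12\sigma_{\min}(M_0)\|\Omega-\Omega_0\|_F^2.$$
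In the same way, $\langle M^*,\Omega-\Omega_0\rangle\ge0$. Adding the two inequalities and using (5) gives
$$\|\Omega-\Omega_0\|_F\le\frac{2\|\Delta\|_F}{\sigma_{\min}(M_0)}=o(1).$$
The projections $U^*U^{*\top}=\Omega\Omega^\top$ and $V^*V^{*\top}=\Omega^\top\Omega$ are then also within $o(1)$ of their baseline values.

Now let $Z$ be any binary matrix that differs from $Z_0$ in at most
$$wm^{2/3}+\rho n^2+n^{3/2}\tag{6}$$
entries. Since $\rho\le1/m$,
$$\frac{R\,\|Z-Z_0\|_F^2}{\|Z_0\|_F^2}\le C_\gamma\Big((R^2/N)^{1/3}+1/N+R/\sqrt n\Big)=o(1).$$
For the last step, recall that either $R=1$, or $N=N_0$ and $R\le n^{1/3}$.

Because $\|\Omega_0\|_F=\sqrt{3R}$, it follows that each of
$$\|Z\|_F,\quad\|ZV^*\|_F,\quad\|Z^\top U^*\|_F,\quad\|P_{T^{*\perp}}(Z)\|_F,\quad\langle Z,\Omega\rangle$$
is within $o(1)\|Z_0\|_F$ of its value at $(M_0,Z_0)$. Hence, for small $c$, Assumption 1 holds with $\eta=1/(800Q)$.

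### 4.6 Putting It All Together

**The deterministic algorithm.** The first safeguard ensures (6) in every realization, which gives part 1 of the theorem when $\rho=0$.

Project $O$ onto the orthogonal complement of the cell indicators. This removes $\Delta$ and $\tau^*Z$, and leaves $M_0$ plus a projection of $E$. The result is independent of the cell readings and has the same law under both hypotheses. So (2) holds for the whole of $(O,Z)$.

**Exploration.** If $\rho>0$, compute the deterministic assignment $\tilde Z$ from the observed past of $O$. Obtain $Z$ by flipping each entry independently with probability $\rho$. This algorithm is $\rho$-exploring. By Hoeffding's inequality, there are at most $\rho n^2+n^{3/2}$ flips with probability at least $1-e^{-2n}$. So (6) again gives part 1.

Consider the auxiliary law in which $M^*\sim\Pi_1$ and $O=M^*+E+\tau_1\tilde Z$, so that the flips do not affect outcomes. This law and the law under $H_0$ arise from the deterministic experiment by applying the same independent flips. They are therefore within $C\gamma$ in total variation.

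By the chain rule and convexity, the divergence of the auxiliary law from the actual law under $H_1$ is at most
$$\frac{\tau_1^2\rho n^2}{2\sigma^2}=\frac{\gamma^2m\rho\,n^2}{2n_0^2}\le50\gamma^2.$$
By Pinsker's inequality, the two hypotheses remain within $C\gamma$.

Choose $\gamma$ with $C\gamma\le\varepsilon$, and then choose $c$ small. With (3), this proves both parts of the theorem. Finally, the two errors of the test $\mathbf 1\{\hat\tau\ge\tau_1/2\}$ sum to at least $1-\varepsilon$, which gives the claim about estimators. ∎

## 5 Proof of Theorem 2

**Case 1: $\rho n^2\ge n/r$.** Let
$$W_{it}=\frac{Z_{it}-p_{it}}{p_{it}(1-p_{it})},\qquad\hat\tau=\frac{\langle W,O\rangle}{\langle W,Z\rangle},$$
with $\hat\tau=0$ if the denominator vanishes.

Given the past, the terms of $\langle W,M^*+E\rangle$ in one column are independent and centered. So this sum has variance at most $10\sigma^2n^2/\rho$. Likewise, $\langle W,Z\rangle=\sum Z_{it}/p_{it}$ has mean $n^2$ and variance at most $n^2/\rho$.

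By Chebyshev's inequality, outside an event of probability $\alpha+4/(\rho n^2)\le\alpha+4r/n$,
$$|\hat\tau-\tau^*|\le\frac{2\sqrt{10}\,\sigma}{\sqrt{\alpha\rho n^2}}.$$
This suffices, since $\rho n^2\ge n_{\rm eff}/2$.

**Case 2: $\rho n^2<n/r$.** For a matrix $M$, let $P$ and $S$ be the projections onto its column and row spaces. Define the quadratic form
$$q_M(X)=\|X\|_F^2-\|PX\|_F^2-\|XS\|_F^2,$$
whose eigenvalues lie in $\{-1,0,1\}$. Assumption 1(a) says that $q_{M^*}(Z)\ge\eta\|Z\|_F^2$.

Let $M'$ be another matrix, with projections $P'$ and $S'$. We have $\langle PM',MS'\rangle=\langle M'S,P'M\rangle=\langle M,M'\rangle$. Expanding both sides therefore gives
$$(q_M+q_{M'})(M-M')=-\|PM'-MS'\|_F^2-\|M'S-P'M\|_F^2\le0.\tag{7}$$

Call $(M',\tau')$ *feasible* if $M'$ has rank at most $r$, if $q_{M'}(Z)\ge\eta\|Z\|_F^2$, and if $E'=O-M'-\tau'Z$ satisfies
$$\|E'\|\le3\sigma\sqrt n,\qquad|\langle E',Z\rangle|\le\sigma n^{3/2}.$$
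Let $\hat\tau$ be the infimum of the feasible $\tau'$, or $0$ if this is not finite.

The standard bound for Gaussian matrices gives $\mathbb P(\|E\|>3\sigma\sqrt n)\le e^{-n/2}$. Also, $\mathbb E\langle E,Z\rangle^2\le\sigma^2n^2$, because the terms are martingale differences. So, outside an event of probability $2/n$, the truth is feasible whenever Assumption 1 holds.

In that case, let $(M',\tau')$ be any feasible pair. Put $q=(q_{M^*}+q_{M'})/2$, and let $G$ be the projection of $Z$ onto the span of $M^*-M'$. By (7), $q(G)\le0$. Hence
$$\eta\|Z\|_F^2\le q(Z)-q(G)\le\|Z-G\|_F\|Z+G\|_F\le2\|Z-G\|_F\|Z\|_F,$$
so $\|Z-G\|_F^2\ge\eta^3n^2/4$.

Now take the inner product of $(\tau'-\tau^*)Z=(M^*-M')+(E-E')$ with $Z-G$. Since $G$ has rank at most $2r$ and $\|G\|_F\le n$,
$$|\tau'-\tau^*|\,\|Z-G\|_F^2=|\langle E-E',Z-G\rangle|\le2\sigma n^{3/2}+6\sigma\sqrt{2r}\,n^{3/2}.$$
Thus $|\hat\tau-\tau^*|\le44\,\eta^{-3}\sigma\sqrt{r/n}$. This suffices, since $n/r\ge n_{\rm eff}/2$. ∎

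## 6 Conclusion

In the FLP model, complete knowledge of a deterministic assignment algorithm does not improve the worst-case rate. The second term of their bound reflects a real loss of information. Randomization restores that information, giving an effective sample size of $n/r+\rho n^2$.

The hard algorithm is adversarial and runs in exponential time. We do not know whether a polynomial-time algorithm can cause the full loss, or whether rank one or two suffices.

## Appendix A Proof of Lemma 3

Under $\mathsf G$, the within-lane deviations are independent of everything else, so the posterior depends on $Y$ only through the lane sums. The vector $(\pi_{jk})_j$ is a function of $x$, the earlier slots, the words $a_j$ and the earlier symbols. It is therefore independent of the slot-$k$ symbols $(b_{jk})_j$. Throughout, write $\pi_j=\pi_{jk}$ and $\pi_j'=\pi_{j,k+1}$.

**Step 1: Reduction to posterior weights.** Let $\epsilon_j$ be $\pi_j$ minus a nearest multiple of $1/L$. Then $|\epsilon_j|\le\min(\pi_j,1-\pi_j,1/L)$, and so
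$$\Big|\sum_j\epsilon_j\Big|\le1,\qquad\epsilon_j^2\le2^{3/2}L^{-1/2}\big(\pi_j(1-\pi_j)\big)^{3/2}.$$
The point $s_k-\sum_j\epsilon_jb_{jk}$ lies in $L^{-1}\mathbb Z^R$. The symbols $b_{jk}$ are independent, with $|\mathbb Eb_{jk}|^2=R\beta^2$ and $\mathbb E|b_{jk}|^2=R\beta$. Hence
$$\mathbb E\,\mathrm{dist}(s_k,L^{-1}\mathbb Z^R)^2\le R\beta^2+\frac{2^{3/2}}{\sqrt L}\,R\beta\,\mathbb E\sum_j\big(\pi_j(1-\pi_j)\big)^{3/2}.\tag{8}$$

**Step 2: A potential function.** Let $\Psi(t)=1-t^{3/2}-(1-t)^{3/2}$. On $[0,1]$ it satisfies $0\le\Psi(t)\le\frac32t$.

Condition on the code, on $x$ and on the slots before $k$. Define the densities
$$f_j=\phi(\cdot-\gamma b_{jk}),\qquad f=\sum_i\pi_if_i,\qquad f_{-j}=\frac{\sum_{i\ne j}\pi_if_i}{1-\pi_j},$$
and let $\theta_j=\mathrm{TV}(f_j,f_{-j})$. Then $y_k\sim f$, and
$$\pi_j'=\pi_j\frac{f_j(y_k)}{f(y_k)},\qquad1-\pi_j'=(1-\pi_j)\frac{f_{-j}(y_k)}{f(y_k)}.$$

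For $t,t'\ge0$,
$$t'^{3/2}-t^{3/2}-\tfrac32\sqrt t\,(t'-t)=(\sqrt{t'}-\sqrt t)^2\big(\sqrt{t'}+\tfrac12\sqrt t\big)\ge\tfrac12\sqrt t\,(\sqrt{t'}-\sqrt t)^2.$$
Apply this with $t=\pi_j$ and $t'=\pi_j'$. We have $\mathbb E\pi_j'=\pi_j$ and $\int(\sqrt{f_j}-\sqrt f)^2\ge\mathrm{TV}(f_j,f)^2=(1-\pi_j)^2\theta_j^2$. This gives
$$\mathbb E\,\pi_j'^{3/2}-\pi_j^{3/2}\ge\tfrac12\pi_j^{3/2}(1-\pi_j)^2\theta_j^2.$$
The same bound holds with $\pi_j,\pi_j'$ replaced by $1-\pi_j,1-\pi_j'$. Adding the two, and using $\sqrt{\pi_j}+\sqrt{1-\pi_j}\ge1$, we obtain
$$\Psi(\pi_j)-\mathbb E\Psi(\pi_j')\ge\tfrac12\theta_j^2\big(\pi_j(1-\pi_j)\big)^{3/2}.\tag{9}$$

**Step 3: Averaging over the symbol $b_{jk}$.** Let $\bar b=\sum_{i\ne j}\pi_ib_{ik}/(1-\pi_j)$. Under $f_j$ and $f_{-j}$, coordinate $l$ is a mixture of $N(0,1)$ and $N(\gamma,1)$, with weights $(b_{jk})_l$ and $\bar b_l$ on the second component. These two normal laws are at total variation distance at least $\gamma\phi(1/2)\ge\gamma/3$. So
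$$\theta_j\ge\tfrac\gamma3\|b_{jk}-\bar b\|_\infty.$$

The symbol $b_{jk}$ is independent of $(\pi_j,\bar b)$, and $\mathbb P(b_{jk}=0)\ge R\beta$. Averaging over it,
$$\mathbb E\big[\|b_{jk}-\bar b\|_\infty^2\,\big|\,\pi_j,\bar b\big]\ge\beta\sum_{l=1}^R\big(\|\bar b\|_\infty^2+\|e_l-\bar b\|_\infty^2\big)\ge\frac{R\beta}2.$$

Insert this in (9), take expectations, and sum over $j$ and $k$. The left side telescopes to at most $\mathbb E\sum_j\Psi(\pi_{j1})\le\frac32$. Therefore
$$R\beta\sum_k\mathbb E\sum_j\big(\pi_{jk}(1-\pi_{jk})\big)^{3/2}\le\frac{54}{\gamma^2}.$$
Finally, sum (8) over $k$, using $NR\beta^2=1$ and $54\cdot2^{3/2}<153$. ∎

## Appendix B Proof of Proposition 1

We use the following testing theorem (Le Cam 1986, Chapter 16). For each $i\le n$, let $\mathcal P_i$ and $\mathcal Q_i$ be convex sets of densities with $\int\sqrt{pq}\le a$ for all $p\in\mathcal P_i$ and $q\in\mathcal Q_i$. Then one test has both error probabilities at most $a^n$ for all products $\bigotimes_i p_i$ and $\bigotimes_i q_i$ from these sets.

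Rows are independent, so consider one row $o$ with treatment path $z(o)$. The map $o\mapsto(o-\tau_0z(o))/\sigma$ can be inverted period by period. We may therefore assume that $\sigma=1$ and test $0$ against $\tau=(\tau_1-\tau_0)/\sigma$.

Write $o=o_\parallel+o_\perp$ for the decomposition along $\mathcal V\oplus\mathcal V^\perp$, and likewise for $z=z(o)$. Arbitrary mixtures over row means in $\mathcal M$ have densities of the form
$$p_0(o)=g_0(o_\parallel)\,\phi(o_\perp),\qquad p_1(o)=g_1(o_\parallel-\tau z_\parallel)\,\phi(o_\perp-\tau z_\perp).$$
Thus $\log(p_1/p_0)=\tau\langle z_\perp,o_\perp\rangle+\psi(o_\parallel,z)$ for some function $\psi$.

Fix a path $z$ with $|z_\perp|\ge\sqrt{\eta n}$. Under $p_0$ and given $o_\parallel$, the right side, evaluated at this fixed $z$, is Gaussian with standard deviation at least $|\tau|\sqrt{\eta n}$. So it lies in $[-t,t]$ with probability at most $t/(|\tau|\sqrt{\eta n})$.

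Take $t=\eta|\tau|\sqrt{\eta n}/(2k)$ and a union bound over the at most $k$ such paths. It follows that $|\log(p_1/p_0)|>t$ with $p_0$-probability at least $\eta/2$. Hence
$$1-\int\sqrt{p_0p_1}=\frac12\int\big(\sqrt{p_1}-\sqrt{p_0}\big)^2\ge\frac\eta4\big(1-e^{-t/2}\big)^2\ge\frac\eta C\min(1,t^2).$$
The testing theorem completes the proof. ∎
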